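# The Price of *Unknown*: The Complexity of Forward Propagation for Acyclic String Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward propagation is the simple, incomplete procedure behind the certified string solver CertiStr. We ask how hard it is to compute its verdict, by any method. For acyclic constraints over at least two letters the problem is NEXPTIME-complete, although satisfiability itself is in PSPACE. It remains so on a class whose satisfiability problem is in P.

We then locate the source of this cost. Any regular language that has at least two words and avoids some factor causes the hardness. For the *elastic* languages, which include constants and all regular expression searches not anchored at both ends, the problem is PSPACE-complete. Adding any other regular language to the elastic ones restores NEXPTIME-completeness. For a fixed finite set of elastic languages, our algorithm also decides satisfiability of CertiStr's complete fragment in polynomial time.

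## 1 Introduction

Programs that build URLs, queries or web pages are commonly analyzed by solving word equations with regular constraints. Satisfiability of such constraints is PSPACE-complete [2, 3], but the complete algorithms are difficult to implement. Many tools therefore rely on propagating regular languages through the equations [7, 9, 15].

The simplest version is *forward propagation*. For an equation $x=y+z$, it intersects the language of $x$ with the concatenation of the languages of $y$ and $z$. Kan, Lin, Rümmer and Schrader [1] verified this procedure in Isabelle/HOL for constraints with acyclic dependencies. Their solver CertiStr answers *unsat* when some language becomes empty. Otherwise it answers *sat* if no variable is repeated on the right-hand sides (the *tree property*), and *unknown* if one is.

They observe that the automata can explode, and suggest simplification and minimization as partial remedies. This raises a question that appears not to have been studied: *does the cost come from the automata, or is it inherent in the verdict?* One would expect an incomplete test to be easier than the problem it approximates. Unless PSPACE = NEXPTIME, this one is harder.

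**Contributions.** Call a language *thin* if some word is a factor of none of its members. Upper length bounds and negated substring tests are thin. *Elastic* languages are defined in Section 3. Over any fixed alphabet with at least two letters, we obtain the following complexities for deciding that the verdict is not *unsat*. Constants and unconstrained variables are always allowed.

| Set $\Gamma$ of allowed regular languages | Acyclic constraints | Tree property, $\Gamma$ finite |
|---|---|---|
| every member is elastic | PSPACE-complete | in P |
| some member is thin and has at least two words | NEXPTIME-complete | NP-complete |

In the last column the problem coincides with satisfiability. The PSPACE lower bound follows directly from a theorem of Lohrey [4]. We also prove the following.

- NEXPTIME-hardness persists when the only non-constant input is one string of length at most 1. Satisfiability is then in P, so this separation is unconditional (Theorem 4.5).
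- On such constraints, refutation by forward propagation can require $2^{2^n}$ automaton states at size polynomial in $n$, whatever minimization or over-approximation is used (Theorem 4.6).
- Unless PSPACE = NEXPTIME, the elastic languages form a maximal class with a PSPACE verdict (Theorem 5.5).
- The two rows of the table cover every $\Gamma$ that is closed under quotients and under either Boolean operations or inverse morphisms (Theorem 5.6).

## 2 Motivating Example

Over the alphabet $\{a,b\}$, consider

$$|y|\le 1\ \wedge\ x=y+a+y\ \wedge\ x=y+b+y\ \wedge\ x=y+y .$$

None of the three values of $y$ gives a solution. Forward propagation, however, lets every occurrence of $y$ choose its own value. It computes the language $\{ab,ba\}$ for $x$ and answers *unknown*.

Now add $x_1=x+x$, $x_2=x_1+x_1$, and so on. The language of $x_n$ is $\{ab,ba\}^{2^n}$. The constraint still has three candidate assignments, but its relaxation holds $2^n$ independent bits at known positions. Section 4 shows that a few more equations can impose a tiling problem on these bits.

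If we drop $|y|\le1$, the language of $x$ consists of all words containing both letters. Whenever it contains $w$, it contains $w\gamma w$ for every $\gamma$. Requirements on the interior of a word can then be met in different copies of $w$, so they do not compete for positions. Section 5 turns this observation into an algorithm.

## 3 String Constraint Fragment

Fix a finite ordered alphabet $\Sigma$ containing letters $a<b$. A *constraint* consists of a finite set $S$ of variables, a regular language $\mathit{Reg}(x)$ for each $x\in S$, and equations $x=y+z$. A variable may be the left side of several equations. We only consider *acyclic* constraints: the graph with edges from $x$ to $y$ and $z$, for all equations, has no cycle.

Forward propagation computes the languages [1]

$$F(x)=\mathit{Reg}(x)\cap\bigcap_{x=y+z}F(y)F(z). \tag{1}$$

The constraint *survives* if every $F(x)$ is nonempty. It has the *tree property* if no variable occurs twice among all right-hand sides. In that case it survives if and only if it is satisfiable [1].

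Let $\Gamma$ be a set of regular languages. The problem $\mathrm{FP}(\Gamma)$ asks whether a given constraint survives, where each $\mathit{Reg}(x)$ is $\Sigma^*$, a singleton, or a member of $\Gamma$. Members of a finite $\Gamma$ are given by name. Otherwise they are given by NFAs promised to define members of $\Gamma$. The restriction to the tree property is $\mathrm{Tree}(\Gamma)$.

We may assume that words in singletons have length at most 1. Longer words can be spelled out with fresh variables, which preserves the tree property.

**Elastic languages.** We order words by length and then lexicographically. This total order is compatible with concatenation. A word *contains* another if it has it as a factor.

**Definition 3.1.** A word $w\in L$ is *stretchable in $L$* if there is a word $r$ such that, for every $\gamma$ containing $r$, we have $(w\gamma)^{k!}w\in L$ for all large $k$. A regular language is *elastic* if all its words, except possibly the least, are stretchable in it.

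The following languages are elastic:

- singletons;
- $R\Sigma^*$ and $\Sigma^*R$ for every regular $R$, which covers prefix, suffix and substring tests and lower length bounds;
- languages recognized by finite groups, such as length congruences;
- complements of thin regular languages, with an avoided factor as $r$.

**Circuits.** A circuit with concatenation and intersection gates translates into a constraint with one variable per gate. A concatenation gate becomes $x=y+z$. An intersection gate becomes $x=y+e\wedge x=z+e'$, where $e$ and $e'$ are constrained to $\{\varepsilon\}$. Then $F(x)$ is the value of the gate.

We discard gates that do not feed the output, so the constraint survives exactly when the output is nonempty. A formula, translated with fresh $e,e'$ at each gate, gives a constraint with the tree property.

**Monoids.** For a given constraint, let $h:\Sigma^*\to M$ be a surjective morphism onto a finite monoid that recognizes every $\mathit{Reg}(x)$. In general we let $h(w)$ be the tuple of Boolean transition matrices of $w$ in the NFAs, so elements of $M$ have polynomial size. For finite $\Gamma$ we use one fixed $h$.

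## 4 Forward Propagation with Arbitrary Constraints

### 4.1 Short Witnesses

The automata for (1) can be doubly exponential. Their shortest words are much smaller.

**Lemma 4.1 (Short witnesses).** In a constraint with $q$ equations, every nonempty $F(x)$ has a word shorter than $2^q|M|$. Under the tree property it has one shorter than $(q+1)|M|$.

*Proof.* Call a factorization of $w$ into nonempty pieces *safe for $L$* if replacing the pieces by words with the same $h$-images always gives a word of $L$. A refinement of a safe factorization is safe. Put

$$n_x=\sum_{x=y+z}(1+n_y+n_z).$$

We show by induction that every $w\in F(x)$ has a factorization safe for $F(x)$ with at most $n_x$ cuts. Every factorization of $w$ is safe for $\mathit{Reg}(x)$. For an equation $x=y+z$, write $w=uv$ with $u\in F(y)$ and $v\in F(z)$. Juxtaposing safe factorizations of $u$ and $v$ gives one that is safe for $F(y)F(z)$. The common refinement over all equations of $x$ is safe for $F(x)$.

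Each piece can be replaced by a word shorter than $|M|$, so it remains to bound $n_x+1$. Under the tree property, $n_x$ counts each equation at most once. In general, process the variables in dependency order. Suppose $n_y+1\le C$ for all earlier variables and $x$ has $d\ge1$ equations. Then $n_x+1\le 2dC\le 2^dC$. Hence $n_x+1\le2^q$. ∎

**Theorem 4.2 (Upper bounds).** $\mathrm{FP}(\Gamma)$ is in NEXPTIME for every $\Gamma$. For finite $\Gamma$, $\mathrm{Tree}(\Gamma)$ is in NP.

*Proof.* Guess a witness for each variable, using Lemma 4.1. Check it by dynamic programming over its factors, following (1). This takes time polynomial in the sizes of the witness and the constraint. ∎

### 4.2 Encoding Bits and Clauses

Our circuits have no union gates, so choices and disjunctions must be obtained in another way.

**Lemma 4.3 (Bits).** Let $L$ be thin with at least two words. Some formula over $L$, $\Sigma^*$ and singletons defines a language $\{\beta_0,\beta_1\}$ with the following properties. The two words are distinct and have equal length. In any product of them, they occur only at block boundaries.

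*Proof.* Let $u\ne v$ be in $L$, and let $f$ be contained in no word of $L$. The word $s=a^{|f|+1}bfb$ ends in $b$ and contains $a^{|f|+1}$ only at its start. Hence distinct occurrences of $s$ cannot overlap.

Since $s$ contains $f$, a word $sw_1sw_2s$ with $w_1,w_2\in L$ has only the three displayed occurrences of $s$. Therefore

$$sLsLs\ \cap\ \Sigma^*sus\Sigma^*\ \cap\ \Sigma^*svs\Sigma^*=\{susvs,\ svsus\}.$$

These are distinct words $u_0,u_1$ of a common length $\ell$. Put $\beta_i=a^{\ell+1}bu_ib$. In a product of the $\beta_i$, the factor $a^{\ell+1}$ occurs only at the start of a block. ∎

Write $\mathtt0,\mathtt1$ for $\beta_0,\beta_1$, and let $B=\{\mathtt0,\mathtt1\}$. For $P\subseteq B^+$, Lemma 4.3 shows that

$$\mathrm{Has}(\ell,P)=B^\ell\cap\Sigma^*P\Sigma^*$$

consists of the bit strings of length $\ell$ having a bit string from $P$ as a factor.

We store data in $\mathrm{Pad}(n)=(B\mathtt0)^n$. Counting from zero, *data bit* $p$ is at position $2p$, and all odd positions hold $\mathtt0$. For $k\ge1$ and $p<q$, define

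$$\begin{aligned}
\mathrm{Some}(k)&=\mathrm{Has}(2k,\mathtt1)\,\Sigma^*,\\
\mathrm{Nand}(p,q)&=B^{2p}\,\mathrm{Has}\big(2(q-p)+1,\ \mathtt0B^{2(q-p)-2}\mathtt0\big)\,\Sigma^*.
\end{aligned}$$

Consider a padded word long enough to have the data bits in question. It lies in $\mathrm{Some}(k)$ exactly when one of its first $k$ data bits is $\mathtt1$.

The pattern in $\mathrm{Nand}(p,q)$ is one bit shorter than its window, so it has two placements. Its ends fall either on positions $2p,2q-1$ or on positions $2p+1,2q$. In each placement one end falls on padding. So the word lies in $\mathrm{Nand}(p,q)$ exactly when data bit $p$ or data bit $q$ is $\mathtt0$.

To impose a condition $Q$ at $n$ offsets spaced $d$ data bits apart, use

$$\mathrm{All}(d,n,Q)=\bigcap_{j<n}B^{2dj}Q .$$

All words of a power of $B$ have the same length, so multiplication by that power distributes over intersection. For $n\ge2$ this gives

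$$\mathrm{All}(d,n,Q)=A\cap B^{2d\lfloor n/2\rfloor}A,\qquad A=\mathrm{All}(d,\lceil n/2\rceil,Q).$$

With repeated squaring for powers, all these gadgets have circuits of size polynomial in the binary lengths of their parameters. Written out from their definitions, they have formulas of size polynomial in the parameters themselves.

### 4.3 Lower Bounds

**Theorem 4.4 (Hardness for thin languages).** If $\Gamma$ contains a thin language with at least two words, then $\mathrm{FP}(\Gamma)$ is NEXPTIME-complete and $\mathrm{Tree}(\Gamma)$ is NP-hard. The same holds if such a language is defined by a formula over $\Gamma$, $\Sigma^*$ and singletons.

*Proof.* We reduce from square tiling. The input consists of tiles $0,\dots,k-1$, binary relations $H,V$ on tiles, and $n\ge2$. The question is whether the $n\times n$ grid can be tiled with tile $0$ in cell $(0,0)$, horizontal neighbours in $H$, and vertical neighbours in $V$. This is NEXPTIME-complete for binary $n$ and NP-complete for unary $n$ [5].

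Let data bit $k(in+j)+t$ say that tile $t$ is selected in row $i$, column $j$. Take the intersection of

1. $\mathrm{Pad}(kn^2)$ and $\mathtt1\Sigma^*$;
2. $\mathrm{All}(k,n^2,\mathrm{Some}(k))$;
3. $\mathrm{All}\big(kn,n,\mathrm{All}(k,n-1,\mathrm{Nand}(t,k+t'))\big)$ for all $(t,t')\notin H$;
4. $\mathrm{All}\big(k,n^2-n,\mathrm{Nand}(t,kn+t')\big)$ for all $(t,t')\notin V$.

Its words are the selections with tile $0$ in the corner, at least one tile in every cell, and no incompatible tiles in neighbouring cells. Every tiling gives such a word. Conversely, keeping one selected tile per cell, and tile $0$ in the corner, gives a tiling.

The intersection has a polynomial-size circuit for binary $n$ and a polynomial-size formula for unary $n$. Both are constructible in polynomial time. The upper bound is Theorem 4.2. ∎

Call a constraint *single-character* if exactly four variables are not left sides of equations, their regular constraints are $\{\varepsilon\}$, $\{a\}$, $\{b\}$ and $\Sigma\cup\{\varepsilon\}$, and all other regular constraints are $\Sigma^*$.

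**Theorem 4.5 (Separation from satisfiability).** For single-character constraints, satisfiability is in P and survival is NEXPTIME-complete.

*Proof.* To decide satisfiability, try all $|\Sigma|+1$ values of the fourth variable. Choosing one equation for each of the remaining non-constant variables gives a straight-line program for its value. The other equations are equality tests between straight-line programs, which take polynomial time [6].

For hardness, apply the preceding reduction to $L=\Sigma\cup\{\varepsilon\}$, with $u=\varepsilon$, $v=a$ and $f=aa$ in Lemma 4.3. Build all singletons from $\varepsilon,a,b$. Let $\ell$ be the length, in letters, of the words of $\mathrm{Pad}(kn^2)$. Replace each input $\Sigma^*$ by $L^\ell$, computed by squaring. By induction, the value of each gate can only shrink, and it keeps all its words of length at most $\ell$. So the output is unchanged. ∎

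An implementation might minimize its automata, or enlarge their languages to save states. Either way it produces regular languages $J(x)$ satisfying

$$J(x)\supseteq\mathit{Reg}(x)\cap\bigcap_{x=y+z}J(y)J(z).$$

Call such a family a *forward refutation* if some $J(x)$ is empty.

**Theorem 4.6 (Size of refutations).** For each $n$ there is a single-character constraint, of size polynomial in $n$, that has a forward refutation, and in every forward refutation some $J(x)$ needs an NFA with at least $2^{2^n}$ states.

*Proof.* Put $d=2^n$ and

$$\begin{aligned}
W&=\mathrm{Pad}(4d)\cap\mathrm{All}\big(2,2d,\mathrm{Some}(2)\cap\mathrm{Nand}(0,1)\big),\\
W_=&=W\cap\mathrm{All}\big(2,d,\mathrm{Nand}(0,2d+1)\cap\mathrm{Nand}(1,2d)\big),\\
W_{\ne}&=W\cap\Sigma^*\mathtt1B^{4d-1}\mathtt0\Sigma^*.
\end{aligned}$$

Let $U=\{\mathtt{1000},\mathtt{0010}\}^d$. Then $W=UU$, $W_==\{uu:u\in U\}$, and $W_{\ne}=\{uv:u,v\in U,\ u\ne v\}$. Take $W_=\cap W_{\ne}$ as output, and eliminate the inputs $\Sigma^*$ as in Theorem 4.5.

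The output is empty, so $F$ is a forward refutation. Every other gate is nonempty, because it is or feeds $W_=$ or $W_{\ne}$.

Any forward refutation satisfies $J(x)\supseteq F(x)$ by induction, so it must be empty at the output. Hence its language at the gate $W_=$ contains $W_=$ and is disjoint from $W_{\ne}$. In an NFA for that language, accepting runs on $uu$ and $vv$ with $u\ne v$ cannot share their middle state, since $uv$ would then be accepted. The NFA therefore has at least $|U|=2^{2^n}$ states. ∎

## 5 Forward Propagation with Elastic Constraints

Let $K$ be the least two-sided ideal of $M$, and let $\omega=(|M|+1)!$. Then $s^{i+\omega}=s^i$ for all $s\in M$ and $i\ge\omega-1$. We use the standard fact that, for $t\in K$ and $s\in M$,

$$(ts)^\omega t=t,\qquad\text{and hence}\qquad t\in tsM,\quad t\in Mst. \tag{2}$$

To see this, put $e=(ts)^\omega$. By minimality $t=peq$ for some $p,q$. Write $eq=tq'$. Then $t=ptq'=p^\omega t(q')^\omega$, so $t=t(q')^\omega\in eM$. Since $e$ is idempotent, $et=t$.

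**Lemma 5.1.** Let $h$ recognize $L$. A word $w\in L$ is stretchable in $L$ if and only if $(w\gamma)^\omega w\in L$ whenever $h(\gamma)\in K$.

*Proof.* For large $k$, the words $(w\gamma)^{k!}w$ and $(w\gamma)^\omega w$ have the same image. For "if", take any $r$ with $h(r)\in K$. For "only if", let $r$ be as in Definition 3.1 and let $h(\gamma)\in K$. By (2), some word $\gamma rr'$ has the same image as $\gamma$, and it contains $r$. ∎

### 5.1 The Algorithm

Assume that every $\mathit{Reg}(x)$ is elastic. If one is empty, the constraint does not survive, so assume that none is. For each variable, the algorithm examines one explicit word and a set of templates for long words.

**The explicit word.** Let $\lambda_x$ be the largest among $\min\mathit{Reg}(x)$ and the words $\lambda_y\lambda_z$ for the equations $x=y+z$. By induction, every word of $F(x)$ is at least $\lambda_x$. Consequently,

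$$w\in F(x)\setminus\{\lambda_x\}\ \Longrightarrow\ w\ne\min\mathit{Reg}(x)\ \text{ and }\ w\ne\lambda_y\lambda_z\text{ for every equation }x=y+z. \tag{3}$$

**Templates.** A *template* is a triple $(u,t,v)\in\Sigma^*\times K\times\Sigma^*$. Its *instances* are the words $umv$ with $h(m)=t$, and $m$ is the *middle* of the instance. It *refines* $(u',t',v')$ if there are words $d,d'$ with

$$u=u'd,\qquad v=d'v',\qquad t'=h(d)\,t\,h(d').$$

Templates are multiplied with words and with each other by

$$p\,(u,t,v)=(pu,t,v),\qquad (u,t,v)\,p=(u,t,vp),$$

$$(u_1,t_1,v_1)(u_2,t_2,v_2)=(u_1,\ t_1h(v_1u_2)t_2,\ v_2).$$

A product of instances is an instance of the product. The ends of our templates come from the finite sets

$$\begin{aligned}
\mathit{Pre}(x)&=\{\varepsilon\}\cup\bigcup_{x=y+z}\big(\mathit{Pre}(y)\cup\lambda_y\mathit{Pre}(z)\big),\\
\mathit{Suf}(x)&=\{\varepsilon\}\cup\bigcup_{x=y+z}\big(\mathit{Suf}(z)\cup\mathit{Suf}(y)\lambda_z\big).
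\end{aligned}$$

Let $T(x)$ be the set of templates $(u,t,v)\in\mathit{Pre}(x)\times K\times\mathit{Suf}(x)$ that satisfy two conditions.

- **(T1)** $h(u)\,t\,h(v)\in h(\mathit{Reg}(x))$.
- **(T2)** For each equation $x=y+z$, the template refines one of the following:
  - $\tau_1\tau_2$, with $\tau_1\in T(y)$ and $\tau_2\in T(z)$;
  - $\lambda_y\tau_2$, with $\lambda_y\in F(y)$ and $\tau_2\in T(z)$;
  - $\tau_1\lambda_z$, with $\tau_1\in T(y)$ and $\lambda_z\in F(z)$.

The algorithm reports survival if every variable $x$ has $\lambda_x\in F(x)$ or $T(x)\ne\emptyset$.

### 5.2 Theorems for the Algorithm

Call a template *valid for* a language $A$ if, for some word $r$, all its instances whose middle contains $r$ lie in $A$. By (2), such instances exist for every $r$. So a language with a valid template is nonempty.

Refinements of valid templates are valid. A template valid for $A$ and for $A'$ is valid for $A\cap A'$, by concatenating the two words $r$. If $\tau$ is valid for $A$, then $p\tau$ is valid for $pA$ and $\tau p$ is valid for $Ap$. Products of two templates need an argument.

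**Lemma 5.2 (Products).** If $\tau_i=(u_i,t_i,v_i)$ is valid for $A_i$ for $i=1,2$, then $\tau_1\tau_2$ is valid for $A_1A_2$.

*Proof.* Let $r_1,r_2$ witness validity, and put $g=v_1u_2$. Fix a word $o$ with $h(o)\in K$, and a word $[s]$ with image $s$ for each $s\in M$. Put

$$p_s=r_1\,[s]\,g\,[t_2]\,r_2 .$$

By (2) there is a word $q_s$ with $h(op_sq_s)=h(o)$. Let $r=o\prod_{s\in M}p_sq_s$, in any order.

Consider a middle $m=\alpha r\alpha'$ with $h(m)=t_1h(g)t_2$. By (2),

$$t_1\in h(m)M\subseteq h(\alpha o)M\subseteq h(\alpha or_1)M .$$

Choose $s$ with $h(\alpha or_1)s=t_1$, and split $m=m_1gm_2$ at the displayed $g$ in $p_s$. The part of $m$ before $p_s$ has image $h(\alpha o)$. Hence $h(m_1)=t_1$.

We also have $h(m_2)=t_2s'$ for some $s'$, so

$$t_1h(g)t_2s'=h(m)=t_1h(g)t_2 .$$

By (2), some left multiple of $t_1h(g)t_2$ equals $t_2$. Multiplying by the same element gives $t_2s'=t_2$, that is, $h(m_2)=t_2$.

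Each $m_i$ contains $r_i$. Thus $u_1mv_2=(u_1m_1v_1)(u_2m_2v_2)\in A_1A_2$. ∎

**Theorem 5.3 (Correctness).** If all regular constraints are elastic and nonempty, then $F(x)\ne\emptyset$ if and only if $\lambda_x\in F(x)$ or $T(x)\ne\emptyset$.

*Proof.* A template in $T(x)$ is valid for $\mathit{Reg}(x)$ by (T1). By induction, (T2), Lemma 5.2 and the remarks before it, the template is also valid for each $F(y)F(z)$. It is therefore valid for $F(x)$. This proves "if".

Conversely, let $w\in F(x)\setminus\{\lambda_x\}$, and let $\gamma$ be any word with $h(\gamma)\in K$. Let $u$ be the longest prefix of $w$ in $\mathit{Pre}(x)$ and $v$ the longest suffix of $w$ in $\mathit{Suf}(x)$. Write $w=uw'=w''v$. For $j\ge1$,

$$(w\gamma)^{j\omega}w=u\cdot w'(\gamma w)^{j\omega-1}\gamma w''\cdot v .$$

The image $t$ of the central factor lies in $K$ and does not depend on $j$. So all these words are instances of one template $\tau_x(w,\gamma)=(u,t,v)$. We prove that $\tau_x(w,\gamma)\in T(x)$ for all such $w,\gamma$, by induction along the dependencies.

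By (3), $w$ is not the least word of $\mathit{Reg}(x)$, so it is stretchable there. Lemma 5.1 gives (T1).

For (T2), take an equation $x=y+z$ and write $w=w_1w_2$ with $w_1\in F(y)$ and $w_2\in F(z)$. By (3), we cannot have both $w_1=\lambda_y$ and $w_2=\lambda_z$. Define

$$\tau'=\begin{cases}
\lambda_y\,\tau_z(w_2,\gamma w_1)&\text{if }w_1=\lambda_y,\\
\tau_y(w_1,w_2\gamma)\,\lambda_z&\text{if }w_2=\lambda_z,\\
\tau_y(w_1,w_2\gamma)\,\tau_z(w_2,\gamma w_1)&\text{otherwise.}
\end{cases}$$

The words $\gamma w_1$ and $w_2\gamma$ have images in $K$. By induction, $\tau'$ has one of the forms allowed in (T2). In the first two cases it has the instance $(w\gamma)^\omega w$. In the third it has the instance

$$(w_1w_2\gamma)^\omega w_1\cdot(w_2\gamma w_1)^\omega w_2=(w\gamma)^{2\omega}w .$$

So $\tau'$ and $\tau_x(w,\gamma)$ always share an instance.

Write $\tau'=(u',t',v')$. In every case $u'$ is a prefix of $w$ lying in $\mathit{Pre}(x)$, and $v'$ is a suffix of $w$ lying in $\mathit{Suf}(x)$. By the choice of $u$ and $v$, we have $u=u'd$ and $v=d'v'$ for some $d,d'$. Comparing the two middles of the shared instance gives $t'=h(d)\,t\,h(d')$. Hence $\tau_x(w,\gamma)$ refines $\tau'$. ∎

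**Theorem 5.4 (Complexity for elastic languages).** If every member of $\Gamma$ is elastic, then $\mathrm{FP}(\Gamma)$ is PSPACE-complete. If $\Gamma$ is also finite, then $\mathrm{Tree}(\Gamma)$ is in P.

*Proof.* Membership of a tuple of matrices in $M$ is decidable in polynomial space, by guessing a word letter by letter. So is membership in $K$, since $t\in K$ exactly when $t\in MsM$ for all $s\in M$.

The least word of an NFA is shorter than its number of states. Each $\lambda_x$ therefore has a straight-line program of polynomial size. A member of $\mathit{Pre}(x)$ or $\mathit{Suf}(x)$ is specified by a path from $x$ through the equations, and is a product of at most $|S|$ words $\lambda_y$. All these words can be scanned and compared in polynomial space, and the images of their factors can be computed during the scan.

To test $\lambda_x\in F(x)$, recurse on (1), representing a factor of $\lambda_x$ by its two end positions and trying all splits. To test membership in $T(x)$, recurse on (T2), trying all candidates for $\tau_1$ and $\tau_2$. Both recursions have depth at most $|S|$ and use polynomial space per level.

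Now let $\Gamma$ be finite and assume the tree property. Then $M$ is fixed, all the words above have polynomial length, and there are at most $|S|$ paths from each variable. Each variable thus has polynomially many candidate templates. We decide $\lambda_x\in F(x)$ by dynamic programming and compute the sets $T(x)$ bottom-up in polynomial time.

For hardness we use Lohrey's theorem [4]: given straight-line programs for $p,w\in\{a,b\}^*$, it is PSPACE-complete to decide whether $p$ is a subsequence of $w$. In the program for $p$, replace each letter $\sigma$ by $\Sigma^*\sigma$. Append $\Sigma^*$, and intersect with the program for $w$. The result is nonempty exactly when $p$ is a subsequence of $w$, so already $\mathrm{FP}(\emptyset)$ is PSPACE-hard. ∎

### 5.3 Maximality and Dichotomy

**Theorem 5.5 (Maximality).** For every regular language $L$ that is not elastic, there is an elastic language $E$ such that $\mathrm{FP}(\{L,E\})$ is NEXPTIME-complete and $\mathrm{Tree}(\{L,E\})$ is NP-complete.

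*Proof.* Let $h$ be the syntactic morphism of $L$, and let $c=\min L$. By Lemma 5.1 there are $w\in L$ with $w>c$ and $\gamma$ with $h(\gamma)\in K$ such that $(w\gamma)^\omega w\notin L$. Put

$$p=(w\gamma)^\omega,\qquad q=(\gamma w)^\omega,\qquad t=h(pw).$$

Then $h(p)$ and $h(q)$ are idempotent, $pw=wq$, and $t\in K\setminus h(L)$. Define the regular languages

$$D=\{ppmqq: h(pmq)=t\},\qquad E=\{pcq,\ pwq\}\cup D .$$

Since $w\ne\varepsilon$, all words of $D$ are longer than $pwq$. So the least word of $E$ is $pcq$.

Every other word $u\in E$ begins with $pp$, ends with $qq$, and has image $t$. For $u=pwq$ this follows from $pwq=ppw=wqq$. For any $\delta$ and large $k$, the word $(u\delta)^{k!}u$ therefore has the form $ppmqq$, and it has image $t$ by (2). By idempotency $h(pmq)=t$, so the word lies in $D$. Hence $E$ is elastic.

If $pvq\in D$, then $h(v)=t$, so $v\notin L$. It follows that

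$$pLq\cap E=\{pcq,\ pwq\}.$$

This language is thin and has two words. Theorems 4.2 and 4.4 apply. ∎

**Theorem 5.6 (Dichotomy).** Let $\Gamma$ be closed under left and right quotients by words. Suppose it is also closed under Boolean operations, or under inverse images of morphisms $\Sigma^*\to\Sigma^*$. Then one of the following holds:

1. every member of $\Gamma$ is elastic, and $\mathrm{FP}(\Gamma)$ is PSPACE-complete;
2. $\Gamma$ contains a thin language with at least two words, and $\mathrm{FP}(\Gamma)$ is NEXPTIME-complete.

If $\Gamma$ is finite, then $\mathrm{Tree}(\Gamma)$ is in P in the first case and NP-complete in the second.

*Proof.* By Theorems 4.2, 4.4 and 5.4, it suffices to find a thin member with at least two words, given a non-elastic $L\in\Gamma$. Take $h,w,\gamma$ as in the preceding proof.

Under Boolean closure, let $Z=h^{-1}(M\setminus K)$. Each syntactic class of $L$ is a Boolean combination of quotients of $L$, so $Z\in\Gamma$. No word of $Z$ contains $\gamma$, so $Z$ is thin. If $h(w)$ were in $K$, then (2) would give $(w\gamma)^\omega w\in L$. So $w\in Z$. Since $Z$ is closed under factors, it also contains $\varepsilon\ne w$.

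Under inverse morphisms, let $g$ erase $a$ and send every other letter to $(w\gamma)^\omega$. Then $g^{-1}(Lw^{-1})=a^*$, which is thin and infinite. ∎

For arbitrary $\Gamma$, no criterion can treat the languages one at a time, unless PSPACE = NEXPTIME. The language $\{a\}\cup b\Sigma^*$ is elastic, and $\{b\}\cup a\Sigma^*$ is elastic for the reversed order on letters. Each alone gives a problem in PSPACE. Their intersection is $\{a,b\}$, so together they give a NEXPTIME-complete one.

## 6 Related Works

*Propagation in string solvers.* The closest work after CertiStr [1] is by Hague, Jeż, Lin, Markgraf and Rümmer [7]. They prove that forward and backward propagation, with branching, is complete for a fragment containing the chain-free constraints [8], and they exhibit constraints it cannot refute. Blahoudek et al. [9] study another propagation scheme and its termination. These results concern which constraints propagation can decide. We are not aware of an earlier classification of the cost of the forward verdict.

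*Circuits and grammars.* System (1) can be read as a non-recursive conjunctive grammar [11] with one rule per nonterminal and regular languages as terminals. Nederhof and Satta [10] proved that intersection nonemptiness for two non-recursive context-free grammars is PSPACE-complete. There, unions are available and intersection occurs only at the top. Theorem 4.4 reaches NEXPTIME without union gates, by nesting intersection and concatenation. Barth et al. [12] study emptiness for circuits over sets of numbers. Lohrey's theorem [4] gives the strongest earlier lower bound we know for constraints without regular predicates, and Theorem 5.4 shows that it stays tight throughout the elastic class.

*Techniques.* Repeated squaring of expressions goes back to Stockmeyer and Meyer [13], and reductions from tiling are standard. Shortening the pieces between cuts to representatives in a finite monoid is familiar from word equations [3]. The last step of Theorem 4.6 is the fooling-set argument [14]. Definition 3.1 was suggested by the classical fact that bi-ideals, the sets with $L\Sigma^*L\subseteq L$, are preserved by intersection and by multiplication with arbitrary sets.

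## 7 Conclusion and Future Works

Treating the occurrences of a variable independently makes forward propagation easy to verify, but it also makes the verdict NEXPTIME-complete on acyclic constraints. One upper length bound suffices, and no choice of data structure avoids this worst case. Elastic constraints admit a polynomial-space algorithm that never builds the propagated automata. No regular language can be added to that class without restoring the hardness.

Two tasks remain. The first is to classify the finite sets $\Gamma$ that fall outside Theorems 4.4 and 5.4. The second is to formalize the template algorithm, whose proof here is not machine-checked. That would give a certified solver for the tree fragment that runs in polynomial time over any fixed finite set of elastic languages.
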